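# Localized Policies Attain the Robust Global Optimum in Networked Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cooperative multi-agent reinforcement learning (MARL) on a network of bounded degree, and ask what agents gain by seeing beyond their $\kappa$-hop neighborhoods. Give each of the $n$ agents readings of the whole network and unlimited memory and computation. Add an all-seeing coordinator that broadcasts $o(n)$ error-free bits per step. Suppose that each long-range reading may be wrong with probability $\delta$, with arbitrarily correlated errors. We prove that, for every $\delta,\varepsilon>0$, a $\kappa$-hop policy with memory attains the optimal worst-case value of this system up to $\varepsilon$, where $\kappa$ does not depend on $n$. A converse also holds. Hence, in large networks, the optimality gap of localized policies equals the value that centralized control loses under a vanishing rate of observation errors. The result needs no weak coupling, regularization, spatial decay or restriction on the discount factor. We also show that this gap can be a constant fraction of the optimum, even under weak coupling.

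## 1 Introduction

In networked MARL, each agent interacts with its neighbors in a graph, and the team maximizes the average of the agents' rewards. A centralized policy acts on a state space of exponential size and needs network-wide communication. Scalable methods therefore use localized policies, in which an agent looks only $\kappa$ hops away (Qu, Wierman and Li, 2020; Lin et al., 2021).

Zhang et al. (2022) asked how much this restriction costs, and how much information an agent needs to act near-optimally. They proved that the cost decays polynomially in $\kappa$ when interactions are weak, the discount factor is below $0.8$, and entropy regularization is strong. Under these conditions the optimal policy itself depends little on distant agents. This leaves open what happens in a general network:

> *What determines the gap between localized and centralized control when nothing decays with distance?*

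A localized policy is also only one way to save communication. Agents could listen to an approximate picture of the whole network, query a few distant agents, or follow a coordinator. This raises a second question:

> *Can a better use of long-range information close the gap?*

We answer both questions with one theorem. The gap is the part of the centralized optimum that does not survive a small rate of observation errors.

### 1.1 Contributions

- **Localized policies attain the robust optimum.** Theorem 1 shows that any policy with global information, evaluated under a worst-case error rate $\delta>0$, is matched up to $\varepsilon$ by a $\kappa$-hop policy. The radius is independent of the number of agents and of the sizes of the state spaces. This remains true when a coordinator broadcasts $o(n)$ exact bits per step. With the converse, this characterizes the gap for every sequence of networks of bounded degree and bounded action spaces (Corollary 2).

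- **Localized Simulation.** Algorithm 1 converts a global policy into a localized one. For policies of bounded total sensitivity, or with boundedly many long-range queries, it loses an amount polynomially small in $\kappa$, even in comparison with error-free execution (Corollary 6).

- **The gap can be large.** Theorem 3 gives weakly coupled networks in which localized policies lose a constant fraction of the optimum. So does every policy with an arbitrarily small error rate and $o(n)$ broadcast bits, while $n$ broadcast bits remove the loss.

The main technical step is to extract regularity from a policy about which nothing is assumed. We construct observation errors under which the actions of *any* policy can be predicted after hiding the randomness of a small random set of agents. We then show that every system with this property can be simulated locally.

### 1.2 Related Literature

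**Locality in networked control.** The guarantees of Zhang et al. (2022) are the starting point of this paper. In their regime the optimal action distributions are within $O(1/n)$ of uniform, which is one reason we study the unregularized problem. Shin et al. (2022) prove exponential near-optimality of localized linear-quadratic controllers. Chakraborty et al. (2026) give spectral conditions for the locality of value functions. Zhang, Murthy, Shi and Wierman (2026) exhibit suboptimal stationary points of localized learning and restore global convergence by regularization. These works give sufficient conditions for locality or convergence. Hutchcroft, Rospuskova and Tamuz (2026) prove a necessary and sufficient condition, amenability of the graph, for a pure coordination game. Our characterization applies to each networked control problem individually.

**Simulating non-local algorithms.** The closest result we know is that of Göös et al. (2015). For a large class of static graph problems, they simulate algorithms with few non-local probes by local algorithms, using a virtual input on which all nodes agree. We borrow this idea. Csóka (2012) shows that knowing the local statistics of a graph does not help randomized local algorithms. Sellke (2025) reduces stable algorithms to Lipschitz ones for pure spherical spin glasses. These results start from a restricted class of algorithms. Theorem 1 starts from an arbitrary closed-loop policy, whose agents may relay and encode information over time.

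**Observation errors and lower bounds.** Worst-case observation errors are studied in state-adversarial MDPs (H. Zhang et al., 2020). All-to-all communication with independent errors is the noisy broadcast model (Gallager, 1988; Goyal, Kindler and Saks, 2008). The proof of Theorem 3 is an interpolation argument in the style of the overlap gap method (Gamarnik and Sudan, 2017).

## 2 Model & Preliminaries

### 2.1 Networked Markov Decision Process

The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of a graph. Let $\mathcal N_i^r$ be the set of agents within distance $r$ of $i$, and let $\mathcal N_i=\mathcal N_i^1$. We fix $d\ge2$ with $|\mathcal N_i|\le d$ for all $i$, so that $|\mathcal N_i^r|\le d^r$.

Agent $i$ has a finite state space and at most $A_{\max}$ actions, where $A_{\max}\ge 2$. The initial states $s_i(0)$ are independent. Given the past, the next states are independent, with
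$$s_i(t+1)\sim P_i(\cdot\mid s_{\mathcal N_i}(t),a_i(t)).$$
The rewards $r_i$ take values in $[0,1]$. For $\gamma\in(0,1)$, the objective is
$$J=\mathbb E\sum_{t\ge0}\gamma^t\,\frac1n\sum_{i}r_i(s_i(t),a_i(t)),$$
and $J^*$ is its maximum over centralized policies. We write $J^{(T)}$ for the sum over $t<T$. Then $0\le J-J^{(T)}\le\gamma^T/(1-\gamma)$.

### 2.2 Localized and Global Policies

The *record* of agent $j$ at time $t$ is $z_j(t)=(s_j(t),a_j(t-1))$, with $z_j(0)=s_j(0)$. Its *history* is $h_j(t)=(z_j(0),\dots,z_j(t))$.

**Definition 1 ($\kappa$-hop policy).** A policy is $\kappa$-hop if $a_i(t)$ is a function of $(h_j(t))_{j\in\mathcal N_i^\kappa}$. The optimal value of such policies is $J_\kappa$.

Shared randomness does not increase $J_\kappa$, because one can fix an outcome that is at least as good as the average. Unlike the policies of Zhang et al. (2022), these policies have memory. Section 6 shows that this is necessary.

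**Definition 2 ($b$-bit global policy).** The agents and a coordinator have independent private random seeds. At time $t$:

1. The coordinator sees all true histories and broadcasts $w(t)\in\{0,1\}^b$ without error.
2. Agent $i$ sees $z_j(t)$ for $j\in\mathcal N_i$, and receives a *reading* $z_j^i(t)$ of every other record.
3. Agent $i$ chooses $a_i(t)$ as any function of its seed and everything it has received.

**Definition 3 (robust value).** A *channel* generates the readings by a randomized causal rule. It may use the true histories, the broadcasts and its own memory. It knows the policy but does not see the seeds. It is a *$\delta$-channel* for the policy if
$$\mathbb P\big(z_j^i(t)\ne z_j(t)\big)\le\delta\qquad\text{for all }i,j,t.$$
The robust value of a policy is the infimum of $J$ over its $\delta$-channels. The supremum of the robust value over $b$-bit global policies is $J^{\rm rob}_{\delta,b}$.

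Only the error rate of each link is constrained, so errors may be correlated. Note that $J^{\rm rob}_{0,b}=J^*$.

### 2.3 Disturbances and Predictability

Fix a horizon $T\geq 1$. Put $\xi_i(0)=s_i(0)$. For $0\le t<T$, let $\xi_i(t+1)$ be a table with independent entries $\xi_i(t+1)[x,a]\sim P_i(\cdot\mid x,a)$, all tables being independent. The dynamics become
$$s_i(t+1)=\xi_i(t+1)[s_{\mathcal N_i}(t),a_i(t)].\tag{1}$$
We call $\xi_i=(\xi_i(t))_{t\le T}$ the *disturbance* of agent $i$.

The tables can be *reconstructed* by anyone who sees the transitions. One puts the observed next state in the entry that was used and fills the other entries with fresh samples. The resulting process has the same law as if the tables had been drawn in advance.

A set is *$\alpha$-random* if it contains each agent independently with probability $\alpha$.

**Definition 4 (predictable run).** A *run with $H$ bits of advice* consists of the following, on one probability space:

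- the disturbances $\xi$, actions $(a_i(t))_{t<T}$, and the states given by (1);
- a random variable $U$ independent of $\xi$;
- an arbitrary random variable $W$ with at most $2^H$ values.

Let $S$ be an $\alpha$-random set independent of the run. The run is *$(\alpha,\eta)$-predictable* if there are functions $f_{i,t}$ with
$$\frac1n\sum_i\sum_{t<T}\mathbb P\Big(f_{i,t}\big(S,\xi_{S^c}(\le t),U,W\big)\ne a_i(t)\Big)\le\eta .$$

This definition does not mention graph distance. The predictor sees almost the whole network.

## 3 Algorithm Design

### 3.1 Performance Gap between Localized and Global Policies

Our main result compares the two values defined above.

**Theorem 1.** *Let $\varepsilon\in(0,1)$, $\varepsilon'=(1-\gamma)\varepsilon/3$ and $T=\lceil\log(1/\varepsilon')/(1-\gamma)\rceil$.*

*(a) For every $\delta\in(0,1]$ there are $\kappa\le(dT\log_2A_{\max}/\delta)^{O(T)}$ and $c>0$, depending only on $(d,A_{\max},\gamma,\varepsilon,\delta)$, such that every networked MDP satisfies*
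$$J_\kappa\ge J^{\rm rob}_{\delta,b}-\varepsilon\qquad\text{for all }b\le cn .$$

*(b) For every $\kappa$ and every $\delta\le\varepsilon'/(Td^{(\kappa+1)(T+1)})$, every networked MDP satisfies*
$$J^{\rm rob}_{\delta,0}\ge J_\kappa-\varepsilon .$$

Part (a) is the substantial direction. Since the bounds are uniform in $n$, the two parts together give an identity.

**Corollary 2.** *Take any sequence of networked MDPs with $n\to\infty$ and fixed $d,A_{\max},\gamma$, and any $b_n=o(n)$. Then*
$$\lim_{\kappa\to\infty}\ \limsup_{n\to\infty}\,\big(J^*-J_\kappa\big)\;=\;\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\,\big(J^*-J^{\rm rob}_{\delta,b_n}\big).$$

Thus localized policies are near-optimal if and only if near-optimality can be achieved robustly.

The common value in Corollary 2 can be positive. Let $C_{ij}$ be the largest change of $P_i$, in total variation, caused by changing $s_j$, together with $a_i$ if $j=i$. The weak coupling condition of Zhang et al. (2022) is $\sum_jC_{ij}<1/2$ for all $i$.

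**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\gamma$ and all large $n$ there is a weakly coupled networked MDP with $d=21$, binary actions and $20$ states per agent, whose value $J^*>0$ does not depend on $n$, such that*
$$J_\kappa\le(1-\varepsilon_0)J^*\qquad\text{for all }\kappa\le\tfrac13\log_{21}n .$$
*For these MDPs, $\limsup_nJ^{\rm rob}_{\delta,b_n}\le(1-\varepsilon_0)J^*$ whenever $\delta>0$ and $b_n=o(n)$, while $J^{\rm rob}_{\delta,n}=J^*$.*

The proof is in Appendix C. In particular, the condition $b_n=o(n)$ in Corollary 2 cannot be relaxed to $b_n=O(n)$.

**Learning.** Theorem 1 also covers learning with independent priors. Suppose the kernels $P_i$ are unknown and drawn independently, and $J$ is averaged over this draw. Given the past, the next states are independent, and the law of $s_i(t+1)$ depends only on $h_{\mathcal N_i}(t)$ and $a_i(t)$. Index the tables in (1) by these variables; the proof of Theorem 1 is unchanged. Hence a learner that pools data through error-prone links is matched by a $\kappa$-hop learner.

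### 3.2 Algorithm Design: Localized Simulation

The algorithm takes an $(\alpha,\eta)$-predictable run as input. Set
$$m=\lceil2T/\alpha\rceil,\qquad\kappa=T+m .$$
Let $S_1$ be $\alpha/2$-random. Let $S_2$ be independent and $\alpha/(2-\alpha)$-random, so that $S_1\cup S_2$ is $\alpha$-random. Write $\Omega=(S_1,U,W)$.

For a configuration $x$ of disturbances, define $F_{v,t}(x;\Omega)$ as the most likely value of
$$f_{v,t}\big(S_1\cup S_2,\;x_{(S_1\cup S_2)^c}(\le t),\;U,W\big)\tag{2}$$
over the choice of $S_2$, with ties broken in a fixed order. It depends on $x$ only through $x_{S_1^c}(\le t)$.

> **Algorithm 1: Localized Simulation**
>
> *Before execution, using shared randomness:*
>
> 1. Sample a reference run $(\xi',U,W)$ and an independent set $S_1$.
> 2. For each agent $j$, sample an independent radius $R_j$, uniform on $\{T,\dots,\kappa-1\}$.
>
> *At time $t<T$, each agent $v$ does the following:*
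>
> 3. Reconstruct the real disturbances $\xi_j(\le t)$ for $j\in\mathcal N_v^{\kappa-1}$, filling unused entries from shared randomness.
> 4. Form the configuration $y^v$, with $y^v_j=\xi_j$ if $\operatorname{dist}(v,j)\le R_j$ and $y_j^v=\xi'_j$ otherwise.
> 5. Play $F_{v,t}(y^v;\Omega)$.
>
> *From time $T$ on, play a fixed action.*

Each agent acts in an imagined network that is real nearby and copied from the reference run far away. The advice $W$ also comes from the reference run, so no coordinator is needed. Step 3 uses only histories in $\mathcal N_v^\kappa$.

The random radii, a device familiar from graph decomposition (Linial and Saks, 1993), make the imagined networks of nearby agents differ on a sparse random set.

## 4 Performance Analysis

Theorem 1(a) follows from two results. The first is the guarantee for Algorithm 1.

**Theorem 4.** *Consider an $(\alpha,\eta)$-predictable run with $H$ bits of advice and $T$-step value $J^{(T)}$. For $\kappa=T+\lceil2T/\alpha\rceil$,*
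$$(1-\gamma)\big(J^{(T)}-J_\kappa\big)\le4d^T\eta+6Td^{3\kappa}\sqrt{H/n}.$$

The second says that a small error rate can make any policy predictable. Put
$$\ell=T\log_2A_{\max},\qquad\lambda=\frac{\delta^2}{81d^2\ell}.$$

**Theorem 5.** *Every $b$-bit global policy has a $\delta$-channel under which its run, with $bT$ bits of advice, is $\big(\alpha,\,5\sqrt{\ell\alpha/\lambda^T}\big)$-predictable for all $0<\alpha\le\lambda^T$.*

Some policies are predictable without any errors. For a stationary product policy $\zeta$, the interaction matrix $Z^\zeta$ of Zhang et al. (2022) has as its $(i,j)$ entry the largest change of $\zeta_i(\cdot\mid s)$, in total variation, caused by changing $s_j$.

**Corollary 6.** *Let $\pi$ be one of the following, executed with exact observations.*

*(i) A stationary product policy whose interaction matrix has all row sums, or all column sums, at most $\nu$. Put $\Lambda=d+2\nu+1$ and $b=0$.*

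*(ii) A $b$-bit global policy in which each agent consults its own history, the broadcasts, and at most $q$ other records per step, chosen adaptively anywhere in the network. Put $\Lambda=(q+1)(d+1)$.*

*Then, for all $T,\kappa\ge1$,*
$$(1-\gamma)\big(J(\pi)-J_\kappa\big)\le\gamma^T+\frac{24T(d\Lambda)^T}{\kappa}+6Td^{3\kappa}\sqrt{bT/n}.$$
*For $b=0$ this gives $J(\pi)-J_\kappa=O(\kappa^{-\theta}\log\kappa)$, where $\theta=\log(1/\gamma)/\log(d\Lambda/\gamma)$.*

In (i), the entries of $Z^\zeta$ need not decay with distance and $\nu$ need not be small. The proof is in Appendix B.

## 5 Proofs of the Main Results

### 5.1 Key Idea: Closure of Predictability under Noisy Feedback

Suppose the records at time $t$ can be predicted without the disturbances of a small random set. The channel then shows each agent predicted records in place of the true ones, using a separate hidden set for each agent. These readings are rarely wrong.

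The *law* of the agent's action is now an average over its hidden set. It therefore changes little when a much smaller set is hidden. If we represent the action as a sample from this law using fresh randomness, the action itself becomes predictable. So do the next records, and the argument repeats.

We use three lemmas, proved in Appendix A. All are versions of standard tools. The first is correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). For a distribution $p$ on a finite set and a vector $V$ of independent $\mathrm{Exp}(1)$ variables, let $\operatorname{Race}(p,V)=\arg\min_aV[a]/p(a)$.

**Lemma 7.** *$\operatorname{Race}(p,V)$ has law $p$, and $\mathbb P(\operatorname{Race}(p,V)\ne\operatorname{Race}(p',V))\le2\,\mathrm{TV}(p,p')$.*

The second is a form of Shearer's inequality.

**Lemma 8.** *Let $L_1,\dots,L_n$ be independent and uniform on $[0,1]$, and let $\omega$ be independent of them. Let $0<\alpha\le\beta\le1$ and $S=\{j:L_j\le\alpha\}$. If an event $E$ of positive probability is determined by $\omega$ and $(\max(L_j,\beta))_j$, then*
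$$\mathrm{KL}\big(\mathrm{Law}(S\mid E)\,\|\,\mathrm{Law}(S)\big)\le\frac\alpha\beta\log\frac1{\mathbb P(E)}.$$

The third says that short advice reveals little about a typical ball. Its proof uses the chain rule in random order, as in pinning arguments (Montanari, 2008). In the setting of Algorithm 1, let $B_v=\mathcal N_v^{2\kappa}$. Let $\tau_v$ be the total variation distance between the laws of
$$\big(\Omega,\ \xi'_{S_1^c\setminus B_v},\ \xi'_{B_v}\big)\qquad\text{and}\qquad\big(\Omega,\ \xi'_{S_1^c\setminus B_v},\ \xi''_{B_v}\big),\tag{3}$$
where $\xi''$ is an independent copy of the disturbances.

**Lemma 9.** $\frac1n\sum_v\tau_v\le d^{2\kappa}\sqrt{2H/n}$.

### 5.2 Proof of Theorem 5: Making a Policy Predictable

**Step 1: The channel.** Let $\alpha_t=\lambda^{t+1}$ for $t\ge-1$. The channel draws independent uniform labels $L_{ij}\in[0,1]$ and sets
$$S_i(t)=\{j:L_{ij}\le\alpha_t\}.$$
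Let $\Theta_i$ consist of agent $i$'s seed and the labels $(L_{ij})_j$, and let $\mu_i$ be its law. The channel reconstructs $\xi$ as the system runs. It also generates vectors $U(t)=(U_i(t))_i$, specified below. Write
$$Y_t=\big(U(0),\dots,U(t-1),\,w(0),\dots,w(t)\big).$$

Suppose the process has been defined up to the broadcast of $w(t)$, where $t<T$. Let $S$ be an independent $\alpha$-random set. Let $e_t(\alpha)$ be the maximum over $j$ of the least error probability in predicting $h_j(t)$ from $(S,\xi_{S^c}(\le t),Y_t)$. Let $\varphi_{j,t}$ be an optimal predictor for $\alpha=\alpha_t$. The reading $z_j^i(t)$ is defined as the last record of
$$\varphi_{j,t}\big(S_i(t),\ \xi_{S_i(t)^c}(\le t),\ Y_t\big).$$

Let $\mathcal F_t$ be generated by the coordinator's seed, $\xi(\le t)$, $U(<t)$ and $a(<t)$. It determines $Y_t$ and all histories $h_j(t)$.

For a possible value $\theta$ of $\Theta_i$, let $g_{i,t}(\theta)$ be the output of agent $i$'s policy when it is given the true $h_{\mathcal N_i}(t)$, the true broadcasts, and the seed and readings determined by $\theta$. The function $g_{i,t}$ is $\mathcal F_t$-measurable, and $a_i(t)=g_{i,t}(\Theta_i)$. Define
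$$E_{i,t}=\{\theta:g_{i,t'}(\theta)=a_i(t')\text{ for all }0\le t'\le t\},\qquad p_{i,t}(a)=\mu_i\big(g_{i,t}=a\mid E_{i,t-1}\big),$$
where $E_{i,-1}$ is the whole space. The channel can compute $p_{i,t}$ without seeing any seed.

After seeing the actions, the channel draws the $U_i(t)$ independently. The law of $U_i(t)$ is that of a vector of independent exponentials conditioned on
$$\operatorname{Race}(p_{i,t},U_i(t))=a_i(t).\tag{4}$$
From time $T$ on, all readings are exact.

**Step 2: The law of the run.** We claim that, given $\mathcal F_t$, the variables $\Theta_i$ are independent with laws $\mu_i(\cdot\mid E_{i,t-1})$.

This is clear for $t=0$. If it holds at $t$, then conditioning further on $a(t)$ replaces each $E_{i,t-1}$ by $E_{i,t}$. Given $\mathcal F_t$ and $a(t)$, the variables $U(t)$ and $\xi(t+1)$ are independent of the $\Theta_i$. This proves the claim.

Given $\mathcal F_t$, the actions $a_i(t)$ are therefore independent with laws $p_{i,t}$. By (4) and Lemma 7, $U(t)$ is an array of independent exponentials that is independent of $\mathcal F_t$. Each $\xi(t+1)$ is also independent of everything before it. Hence $U=(U(t))_{t<T}$ is independent of $\xi$. We take $W=(w(t))_{t<T}$ as the advice.

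Since $\mu_i(E_{i,t})=\prod_{t'\le t}p_{i,t'}(a_i(t'))$, and each $p_{i,t'}$ has entropy at most $\log A_{\max}$,
$$\mathbb E\log\frac1{\mu_i(E_{i,t})}\le(t+1)\log A_{\max}\le\ell.\tag{5}$$

**Step 3: Predicting one action.** Fix $i$ and $\alpha\le\alpha_t$. Let $S'=\{j:L_{ij}\le\alpha\}$, viewed as a function of $\theta$. For a set $S$, define
$$p^S(a)=\mu_i\big(g_{i,t}=a\mid E_{i,t-1},\ S'=S\big),$$
taking $p^S$ uniform if the conditioning event is null.

When $S'=S$, we have $S\subseteq S_i(t')$ for all $t'\le t$, so none of agent $i$'s readings uses $\xi_S$. Therefore $p^S$ is a function of
$$\big(S,\ \xi_{S^c}(\le t),\ Y_t,\ h_{\mathcal N_i}(t)\big).\tag{6}$$

Condition on $\mathcal F_t$, and let $\sigma$ be the law of an $\alpha$-random set. Let $\mathsf P$ be the law of $(S',g_{i,t})$ under $\mu_i(\cdot\mid E_{i,t-1})$, and let $\mathsf Q=\sigma\otimes p_{i,t}$. Each set $E_{i,t-1}\cap\{g_{i,t}=a\}$ depends on the labels only through $(\max(L_{ij},\alpha_t))_j$. Applying Lemma 8 to each of these sets gives
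$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{\alpha}{\alpha_t}\,\mathbb E\Big[\log\frac1{\mu_i(E_{i,t})}\,\Big|\,\mathcal F_t\Big].$$

Replacing the first marginal of $\mathsf P$ by $\sigma$, while keeping the conditional laws $p^S$, moves $\mathsf P$ by at most $\mathrm{TV}(\mathsf P,\mathsf Q)$. Hence
$$\mathbb E_{S\sim\sigma}\,\mathrm{TV}(p^S,p_{i,t})\le2\,\mathrm{TV}(\mathsf P,\mathsf Q).$$

Now let $S\sim\sigma$ be independent of the run. The vector $U_i(t)$ is independent of $(\mathcal F_t,S)$. Lemma 7, Pinsker's inequality, Jensen's inequality and (5) give
$$\mathbb P\big(\operatorname{Race}(p^S,U_i(t))\ne a_i(t)\big)\le4\sqrt{\frac{\ell\alpha}{2\alpha_t}}\le3\sqrt{\frac{\ell\alpha}{\alpha_t}}.\tag{7}$$

**Step 4: Induction over time.** We show that
$$e_t(\alpha)\le8\sqrt{\ell\alpha/\alpha_{t-1}}\qquad\text{for }\alpha\le\alpha_{t-1}.\tag{8}$$
For $t=0$, we have $e_0(\alpha)\le\alpha$, which suffices.

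Assume (8) at time $t$, and let $\alpha\le\alpha_t$. Predict the at most $d$ histories in $h_{\mathcal N_i}(t)$, substitute them into (6), and use (7). Since $d\sqrt\lambda\le1/9$, this predicts both $h_{\mathcal N_i}(t)$ and $a_i(t)$ with total error probability at most
$$d\,e_t(\alpha)+3\sqrt{\ell\alpha/\alpha_t}\le\big(8d\sqrt\lambda+3\big)\sqrt{\ell\alpha/\alpha_t}\le4\sqrt{\ell\alpha/\alpha_t}.\tag{9}$$
If these predictions are correct and $i\notin S$, then (1) determines $h_i(t+1)$. Thus
$$e_{t+1}(\alpha)\le\alpha+4\sqrt{\ell\alpha/\alpha_t}\le5\sqrt{\ell\alpha/\alpha_t},$$
which proves (8).

For $\alpha\le\lambda^T$, summing (9) over $t<T$ gives
$$\eta\le\frac{4}{1-\sqrt\lambda}\sqrt{\ell\alpha/\lambda^T}\le5\sqrt{\ell\alpha/\lambda^T}.$$

**Step 5: The error rate.** If $S_i(t)$ were independent of $\mathcal F_t$, the reading $z_j^i(t)$ would be wrong with probability at most $e_t(\alpha_t)\le8\sqrt{\ell\lambda}$.

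By Step 2, the actual law of $S_i(t)$ given $\mathcal F_t$ is its law conditioned on $E_{i,t-1}$. Apply Lemma 8 with $\alpha=\alpha_t$ and $\beta=\alpha_{t-1}$. By Pinsker's inequality and (5), this conditioning changes the law by at most $\sqrt{\ell\lambda}$ in expected total variation. So the error probability is at most $9\sqrt{\ell\lambda}\le\delta$. ∎

### 5.3 Proof of Theorem 4: Analysis of Localized Simulation

Let $\eta_{u,t}$ be the error probability of $f_{u,t}$. We omit $\Omega$ from the notation $F_{u,t}(x;\Omega)$.

**Step 1: The reference run.** Let $\psi_{u,t}(x)$ be the probability over $S_2$ that the expression (2) for agent $u$ differs from $F_{u,t}(x)$. The reference action $a'_u(t)$ does not depend on $S_2$, and $F_{u,t}$ is the most likely value of (2). Hence
$$\mathbb E\,\psi_{u,t}(\xi')\le\eta_{u,t},\qquad\mathbb P\big(F_{u,t}(\xi')\ne a'_u(t)\big)\le2\eta_{u,t}.\tag{10}$$

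**Step 2: Decoupling the advice.** Fix $v$ and let $K_v=\mathcal N_v^T$. For $u\in K_v$, the configuration $y^u$ equals $\xi'$ outside $B_v$. Define $\tilde y^u$ in the same way as $y^u$, but with $\xi'_{B_v}$ replaced by $\xi''_{B_v}$.

All quantities below depend on a configuration only through its coordinates in $S_1^c\cup B_v$. For such quantities, (3) has two consequences.

- **(A)** Replacing all the $y^u$, $u\in K_v$, by $\tilde y^u$ changes the expectation of a $[0,1]$-valued quantity by at most $\tau_v$.
- **(B)** For every value of the radii, $(\Omega,\tilde y^u)$ has the second law in (3). Indeed, each coordinate in $B_v$ is a fresh sample, taken from either $\xi$ or $\xi''$. So $(\Omega,\tilde y^u)$ is independent of the radii, and its law is within $\tau_v$ of that of $(\Omega,\xi')$.

**Step 3: Nearby agents agree.** Fix $u\in K_v$. Let $D$ be the set of $j$ for which exactly one of $\operatorname{dist}(u,j)$ and $\operatorname{dist}(v,j)$ is at most $R_j$. The events $\{j\in D\}$ are independent, each with probability at most $T/m\le\alpha/2$. Using extra coins, enlarge $D$ to an $\alpha/(2-\alpha)$-random set $S_2$.

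By (B), $S_2$ is independent of $(\Omega,\tilde y^u)$. It is also independent of $(\Omega,\tilde y^v)$. The two configurations agree outside $S_2$, so the expression (2) for agent $u$ takes the same value on both. With (B) and (10), this gives
$$\mathbb P\big(F_{u,t}(\tilde y^u)\ne F_{u,t}(\tilde y^v)\big)\le\mathbb E\psi_{u,t}(\tilde y^u)+\mathbb E\psi_{u,t}(\tilde y^v)\le2\eta_{u,t}+2\tau_v.$$

Let $\mathcal B_v$ be the event that $F_{u,t}(y^u)\ne F_{u,t}(y^v)$ for some $u\in K_v$ and $t<T$. Put $\eta_v^+=\sum_{u\in K_v}\sum_{t<T}\eta_{u,t}$. By (A),
$$\mathbb P(\mathcal B_v)\le2\eta_v^++(2Td^T+1)\tau_v.\tag{11}$$

**Step 4: Comparing rewards.** The normalized reward of agent $v$ is
$$(1-\gamma)\sum_{t<T}\gamma^tr_v(s_v(t),a_v(t))\in[0,1].$$
By (1), it depends only on the disturbances and actions in $K_v$. Let $\Phi_v(x)$ be its value when the disturbances are $x$ and the actions are $F_{u,t}(x)$.

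We make three comparisons.

1. We have $y^v=\xi$ on $K_v$. Outside $\mathcal B_v$, every real action in $K_v$ equals $F_{u,t}(y^v)$. So outside $\mathcal B_v$, the real normalized reward is $\Phi_v(y^v)$.
2. By (A) and (B), $\mathbb E\Phi_v(y^v)\ge\mathbb E\Phi_v(\xi')-2\tau_v$.
3. By (10), $\Phi_v(\xi')$ equals the normalized reward in the reference run, except with probability at most $2\eta_v^+$.

Together with (11), these show that agent $v$ loses at most
$$4\eta_v^++(2Td^T+3)\tau_v\le4\eta_v^++4Td^T\tau_v$$
in expectation. Each $u$ lies in at most $d^T$ of the sets $K_v$, so $\frac1n\sum_v\eta_v^+\le d^T\eta$. Averaging over $v$ and using Lemma 9 and $T\le\kappa$ gives the stated bound. ∎

### 5.4 Proof of Theorem 1 and Corollary 2

Note that $\gamma^T\le\varepsilon'$.

**Part (a).** Set
$$\alpha=\frac{\lambda^T\varepsilon'^2}{400\,\ell\, d^{2T}},\qquad\kappa=T+\lceil2T/\alpha\rceil,\qquad c=\frac{\varepsilon'^2}{36T^3d^{6\kappa}}.$$
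Since $1/\varepsilon'\le e^T$, the radius has the stated order.

Take any $b$-bit global policy with $b\le cn$, and run it with the channel of Theorem 5. Both error terms in Theorem 4 are then at most $\varepsilon'$. The value of the policy under this channel is therefore at most
$$J_\kappa+\frac{2\varepsilon'+\gamma^T}{1-\gamma}\le J_\kappa+\varepsilon.$$
The same bound holds for its robust value.

**Part (b).** Take a deterministic $\kappa$-hop policy that maximizes $J^{(T)}$, and run it on the readings of any $\delta$-channel. Couple this run with the error-free run by using the same disturbances.

Fix $v$. Suppose that all readings $z_j^u(t)$ with $u\in\mathcal N_v^{(\kappa+1)T}$, $j\in\mathcal N_u^\kappa$ and $t<T$ are correct. By induction on $t$, the two runs have the same $h_u(t)$ for all $u\in\mathcal N_v^{(\kappa+1)(T-t)}$. So agent $v$ earns the same rewards before time $T$.

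The supposition fails with probability at most $Td^{(\kappa+1)(T+1)}\delta\le\varepsilon'$. The total loss is at most $(\varepsilon'+\gamma^T)/(1-\gamma)\le\varepsilon$.

**Corollary 2.** Both outer limits exist by monotonicity. Part (a), applied for each $\delta$ and $\varepsilon$, shows that the left side is at most the right side. Part (b) and $J^{\rm rob}_{\delta,b}\ge J^{\rm rob}_{\delta,0}$ give the reverse inequality. ∎

## 6 Examples

Two features of the model cannot be dropped. Both examples adapt the coordination problem of Hutchcroft, Rospuskova and Tamuz (2026).

**Memory is necessary.** Take regular graphs of fixed degree whose random walk matrices have spectral gap at least $g>0$. Each state includes a stage counter.

- At time $0$, agent $i$ holds an independent uniform sign $\sigma_i$.
- At time $1$, it holds only the products $(\sigma_i\sigma_j)_{j\sim i}$, and chooses a sign $a_i$.
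- The signs $a_i$ and the products are stored at time $2$. At time $3$, agent $i$ earns the fraction of its neighbors $j$ with $a_ia_j=\sigma_i\sigma_j$.

The choice $a_i=\sigma_i$ is optimal and uses only the agent's own history, so it is robust.

Now suppose that $a_i$ depends only on the current states in $\mathcal N_i^\kappa$, and put $x_i=a_i\sigma_i$. Flipping all the signs $\sigma_j$ shows that $\mathbb Ex_i=0$. Also, $x_i$ and $x_j$ are independent when $\operatorname{dist}(i,j)>2\kappa+2$. So the average $\bar x$ satisfies $\mathbb E\bar x^2\le d^{2\kappa+2}/n$. By the spectral gap, the fraction of edges with $x_i\ne x_j$ is at least $g(1-\bar x^2)/2$. For every fixed $\kappa$, memoryless policies thus lose a fraction $g/2-o(1)$ of the optimum.

**Independent initial states are necessary.** Start the same system at time $1$, and store each $\sigma_i$ at an additional isolated agent. One long-range reading per agent gives the optimum, up to a fraction $2\delta$. The calculation above now applies to every $\kappa$-hop policy, with or without memory.

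## 7 Conclusion and Future Work

On networks of bounded degree, localized policies attain everything that global information can attain robustly. A sublinear broadcast channel does not change this. Whether locality is costly in a given problem is therefore equivalent to whether its optimum is fragile.

Three limitations remain.

1. The results concern information, not computation. We do not give an efficient algorithm for finding the localized policy.
2. The radius in Theorem 1 is large and the constant $c$ is small. We do not claim that either is optimal.
3. The channel of Theorem 5 correlates the errors within one agent's readings. We do not know whether Theorem 1(a) holds for fully independent errors.

## Appendix A. Proofs of Supporting Lemmas

### A.1 Proof of Lemma 7

The first claim is the usual property of exponential clocks. If $p(a),p'(a)>0$, then integrating over $V[a]$ shows that both races select $a$ with probability
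$$\Big(\sum_{a'}\max\Big\{\frac{p(a')}{p(a)},\frac{p'(a')}{p'(a)}\Big\}\Big)^{-1}\ge\frac{\min\{p(a),p'(a)\}}{\sum_{a'}\max\{p(a'),p'(a')\}}.$$
The sum over $a$ is at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$, where $\mathrm{TV}=\mathrm{TV}(p,p')$. ∎

### A.2 Proof of Lemma 8

Let $X_j=\mathbf 1\{L_j\le\beta\}$. Let $\mu=\bigotimes_j\mu_j$ be the law of $X$, and let $\tilde\mu$ be its law given $E$. Then $\mathrm{KL}(\tilde\mu\|\mu)\le\log(1/\mathbb P(E))$.

With or without conditioning on $E$, the set $S$ has the law of $\{j\in R:X_j=1\}$, where $R$ is an independent $\alpha/\beta$-random set. By data processing, the divergence in the lemma is at most $\mathbb E_R\,\mathrm{KL}(\tilde\mu_R\|\mu_R)$.

Put $k_j=\mathbb E_{\tilde\mu}\,\mathrm{KL}(\tilde\mu(X_j\mid X_{<j})\|\mu_j)$. The chain rule gives $\sum_jk_j=\mathrm{KL}(\tilde\mu\|\mu)$. The chain rule and convexity give $\mathrm{KL}(\tilde\mu_R\|\mu_R)\le\sum_{j\in R}k_j$. Taking the expectation over $R$ proves the lemma. ∎

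### A.3 Proof of Lemma 9

For a set $K$, let
$$\iota_j(K)=I\big(\xi'_j;W\mid U,\xi'_{K\setminus\{j\}}\big).$$
Since $U$ and the $\xi'_j$ are independent, this equals $I(\xi'_j;W,U,\xi'_{K\setminus\{j\}})$. It is therefore nondecreasing in $K$.

Let $K_p$ be a $p$-random set, and put $\bar\iota_j=\int_0^1\mathbb E\,\iota_j(K_p)\,dp$. Order the agents by independent uniform labels and apply the chain rule. This gives
$$\sum_j\bar\iota_j=I(\xi';W\mid U)\le H.$$

Pinsker's inequality, the chain rule and monotonicity give
$$2\tau_v^2\le I\big(\xi'_{B_v};W\mid S_1,U,\xi'_{S_1^c\setminus B_v}\big)\le\sum_{j\in B_v}\mathbb E\,\iota_j(S_1^c\cup B_v).$$

Put $\Gamma=d^{2\kappa}$, so that $|B_v|\le\Gamma$ and $\Gamma\ge1/\alpha$. For $p\ge1-1/(2\Gamma)$, the event $B_v\subseteq K_p$ has probability at least $1/2$. Conditioned on this event, $K_p$ stochastically dominates $S_1^c\cup B_v$. Hence
$$\mathbb E\,\iota_j(S_1^c\cup B_v)\le2\,\mathbb E\,\iota_j(K_p).$$
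Integrating over these $p$ bounds the left side by $4\Gamma\bar\iota_j$.

Each $j$ lies in at most $\Gamma$ of the balls $B_v$. So $\sum_v2\tau_v^2\le4\Gamma^2H$, and the Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B. Proof of Corollary 6

We first show that, in both cases, the action at time $t$ can be predicted with error probability at most $\alpha\Lambda^{t+1}$, on average over agents.

**Case (i).** Generate $a_i(t)=\operatorname{Race}(\zeta_i(\cdot\mid s(t)),U_i(t))$ with independent exponential vectors. The predictor reruns the system with the same $U$, replacing $\xi_S$ by fixed values.

Let $x_j(t)$ be the probability that the two runs differ in $s_j(t)$. By Lemma 7, the vector of probabilities that the actions differ is at most $2Z^\zeta x(t)$. By (1),
$$x_i(t+1)\le\alpha+\sum_{j\in\mathcal N_i}x_j(t)+2\big(Z^\zeta x(t)\big)_i,\qquad x_i(0)\le\alpha.$$
Use the maximum norm if the row sums are bounded, and the averaged $\ell_1$ norm if the column sums are bounded. Then $\|x(t)\|\le\alpha\Lambda^t$, and the claim follows.

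**Case (ii).** Let $U$ contain all seeds, and let $W$ contain the broadcasts. Given $(U,W)$, let $D_t$ be the number of disturbances that must be queried adaptively to compute one agent's knowledge and action at time $t$. Put $D_{-1}=0$.

One record at time $t$ needs at most $dD_{t-1}+1$ queries. Computing an agent's own record also recovers its earlier knowledge. Hence
$$D_t\le(q+1)(dD_{t-1}+1),$$
and so $D_t\le\Lambda^{t+1}$. The set $S$ is independent of the queries, so it meets them with probability at most $\alpha\Lambda^{t+1}$.

**Conclusion.** In both cases $\eta\le2\alpha\Lambda^T$. The bound in the corollary is trivial if $\kappa<3T$. Otherwise, apply Theorem 4 with $\alpha=2T/(\kappa-T)\le3T/\kappa$. For the rate, take $T=\lfloor\log\kappa/\log(d\Lambda/\gamma)\rfloor$ and $\kappa$ large. ∎

## Appendix C. Proof of Theorem 3

Vectors and matrices here are over $\mathbb F_2$, and $|\cdot|$ is the Hamming weight.

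**An invertible expanding matrix.** We use the following property of random regular bipartite graphs (Hoory, Linial and Wigderson, 2006, Section 4.6). There is $\rho\in(0,0.1]$ such that, for all large $n$, some $10$-regular bipartite graph on $n+n$ vertices gives every left set $X$ with $|X|\le\rho n$ at least $7.5|X|$ neighbors.

At least $5|X|$ of these neighbors have exactly one edge to $X$. So the biadjacency matrix $M_0$ satisfies $|M_0x|\ge5|x|$ whenever $|x|\le\rho n$.

Change the diagonal entries of $M_0$ one at a time so that every leading principal minor equals $1$. This is possible because each such minor is affine in its last diagonal entry, with the previous minor as slope. The resulting matrix $M$ is invertible, has at most $11$ ones in each row and column, and satisfies
$$|Mx|\ge4|x|\qquad\text{whenever }|x|\le\rho n.\tag{12}$$
Set $\varepsilon_0=\rho/40$.

**Lemma 10.** *Let $n$ be large. Let $a:\mathbb F_2^n\to\mathbb F_2^n$ be a map in which each input bit affects at most $n^{1/3}$ output bits. Then $\mathbb E|Ma(x)+x|>\varepsilon_0n$ for uniform $x$.*

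*Proof.* Suppose not. Call $x$ *good* if $|Ma(x)+x|\le2\varepsilon_0n$. Flipping one bit changes this weight by at most $12n^{1/3}$. By McDiarmid's inequality, $x$ is good except with probability $\exp(-\Omega(n^{1/3}))$.

Take independent uniform $x,x'$. Let $x^k$ agree with $x'$ in the first $k$ coordinates and with $x$ in the rest. Each $x^k$ is uniform, so with probability $1-o(1)$ all of them are good. Assume this holds.

Split the path $x^0,\dots,x^n$ into at most $2/\rho$ segments of length at most $\rho n$. On a segment starting at $k_0$, put $\Delta_k=a(x^k)+a(x^{k_0})$. Then
$$|M\Delta_k|\le k-k_0+4\varepsilon_0n.$$
If $|\Delta_k|\le\rho n$, then (12) gives
$$|\Delta_k|\le(k-k_0)/4+\varepsilon_0n\le\rho n/2,$$
and hence $|\Delta_{k+1}|\le\rho n/2+n^{1/3}\le\rho n$. By induction, the displayed bound on $|\Delta_k|$ holds throughout the segment. Summing over segments gives
$$|a(x)+a(x')|\le n/4+2\varepsilon_0n/\rho=0.3n.$$

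So there is a fixed $x'$ for which at least $2^{n-1}$ vectors $x$ are good and have $a(x)$ within distance $0.3n$ of $a(x')$. Each such $x$ is determined by $a(x)$ and by the vector $Ma(x)+x$, which has weight at most $0.01n$. With $h_2$ the binary entropy function, there are at most
$$2^{(h_2(0.3)+h_2(0.01))n}\le2^{0.97n}$$
such pairs. This is a contradiction. ∎

**The MDP.** Join distinct agents $i,j$ if $M_{ij}=1$ or $M_{ji}=1$. Then $|\mathcal N_i|\le21$. Actions are bits. Let $p=1/50$. The state is $s_i=(x_i,u_i,v_i)$, whose components evolve with independent randomness as follows.

- $x_i(t)$ is a fresh uniform bit.
- $u_i(t+1)$ equals $(x_i(t),a_i(t))$ with probability $p$, and equals $\bot$ otherwise.
- Suppose that $u_j(t)=(\hat x_j,\hat a_j)\ne\bot$ for all $j\in\mathcal N_i$, and that $\sum_jM_{ij}\hat a_j=\hat x_i$. Then $v_i(t+1)=1$ with probability $p^{22-|\mathcal N_i|}$. In all other cases $v_i(t+1)=0$.

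Initially $u_i=\bot$ and $v_i=0$. The reward is $r_i=v_i$. We have $C_{ii}\le2p$ and $C_{ij}\le p$ for neighbors $j$, so $\sum_jC_{ij}\le22p<1/2$. For every policy,
$$J=p^{22}\sum_{t\ge0}\gamma^{t+2}\Big(1-\frac1n\mathbb E|Ma(t)+x(t)|\Big).$$
The choice $a(t)=M^{-1}x(t)$ gives $J^*=p^{22}\gamma^2/(1-\gamma)$. A coordinator can broadcast this action with $n$ bits, so $J^{\rm rob}_{\delta,n}=J^*$.

Now consider a $\kappa$-hop policy with $21^\kappa\le n^{1/3}$. Condition on the entire history up to time $t$ except $x(t)$. Then $x(t)$ is uniform, and the map $x(t)\mapsto a(t)$ satisfies the hypothesis of Lemma 10. Hence $J_\kappa\le(1-\varepsilon_0)J^*$. The bound on $J^{\rm rob}_{\delta,b_n}$ follows from Theorem 1(a). ∎
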